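\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\ATM}{\mathrm{ATM}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{On the Gap Between Partial Byzantine Failure\\ and Partial Data Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farhadkhani, Guerraoui, Gupta and Pinot showed that, for smooth Polyak-\L{}ojasiewicz (PL) losses, a Byzantine worker causes no more error than a worker whose whole dataset is poisoned. They also solved the case where a fraction $\beta$ of \emph{every} worker's data is poisoned. We study the Byzantine counterpart of this second threat: the adversary corrupts the same number of gradients at each worker, but decides in which iterations. The equivalence then fails. Poisoning is tolerable for all $\beta<1/2$, whereas we prove that the Byzantine breakdown point is $\Theta(1/\sqrt K)$, where $K$ is the condition number. Above it, no gradient-based algorithm can guarantee to reduce the initial error by more than a constant factor, however long it runs, even in dimension two with identical noiseless data. Below it, we give an algorithm that converges at the fault-free linear rate to the optimal error under poisoning, plus a heterogeneity term that is exponentially small in $1/(\beta+\beta^2K)$. For $\beta\gtrsim 1/K$ and sufficiently many workers, we show that this term is necessary, up to the constant in its exponent. In particular, for a single gradient oracle, each false answer costs $\Theta(\sqrt K)$ queries.
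\end{abstract}

\section{Introduction}

In distributed machine learning, a server trains a model $\theta\in\R^d$ with the help of $n$ workers. Worker $i$ holds $m$ data points, whose average loss is $Q^{(i)}$. Some $f$ workers are faulty, and the server wants to minimize
\[
Q(\theta):=\frac1{n-f}\sum_{i\in\cH}Q^{(i)}(\theta),
\]
where $\cH$ is the unknown set of the other, \emph{honest}, workers. We consider $L$-smooth losses such that $Q$ satisfies the $\mu$-PL inequality, and write $K:=L/\mu$. The variance of the gradients is at most $\sigma^2$ within a worker and at most $\zeta^2$ across workers.

\subsection{Background: full and partial poisoning}

Farhadkhani et al.~\cite{source} compare three threats. A \emph{Byzantine} worker sends arbitrary messages. A worker with \emph{fully-poisonous} data runs the algorithm correctly on an arbitrary dataset. A worker with \emph{partially-poisonous} data runs it on a dataset in which $b$ of the $m$ points are arbitrary. Suppose that $f$ workers are of either of the first two kinds and all others are of the third kind. They prove that, for $f/n$ and $\beta=b/m$ bounded away from $1/2$, the optimal error is
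\begin{equation}\label{eq:floor}
\Theta\left(\frac fn\cdot\frac{\zeta^2}{\mu}+\beta\cdot\frac{\sigma^2}{\mu}\right).
\end{equation}
Gradient descent with a local and a global trimmed mean approaches this error at rate $e^{-T/K}$ in $T$ iterations. Two lessons follow. Byzantine failure costs no more than poisoning, and the cost of partial corruption does not involve the heterogeneity $\zeta$.

\subsection{Partial Byzantine failure vs partial data poisoning}

This comparison leaves out a fourth threat, because partial poisoning is given no Byzantine counterpart. Over $T$ iterations, a worker evaluates $mT$ gradients, and partial poisoning corrupts $\beta mT$ of them, evenly spread over time. An attacker who sometimes gains control of a device or a link need not spread them evenly. We say that the workers are \emph{partially Byzantine} if the adversary may replace any $\beta mT$ of each worker's $mT$ gradients. We ask:
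\begin{center}
\it Is partial Byzantine failure also no more harmful than partial data poisoning?
\end{center}
The answer is governed by $\beta^2K$, although $K$ does not appear in~\eqref{eq:floor}.

\subsection{Main results}

Let $Q_0$ bound the initial error. The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

\begin{enumerate}
\item \textbf{Breakdown (Theorem~\ref{thm:break}).} If $\beta\ge C/\sqrt K$, then for every randomized algorithm and every $T$, the worst-case expected error is at least $Q_0/8$. This holds with $d=2$ and $\sigma=\zeta=0$, a setting in which poisoning causes no error for any $\beta<1/2$.

\item \textbf{Matching upper bound (Theorem~\ref{thm:upper}).} If $\beta\le c/\sqrt K$, a deterministic algorithm has error
\[
\mathcal O\left(Q_0\,e^{-cT/K}+\frac fn\cdot\frac{\zeta^2}{\mu}+\beta\cdot\frac{\sigma^2}{\mu}
+\beta\cdot\frac{\zeta^2}{\mu}\,e^{-c/(\beta+\beta^2K)}\right).
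\]
Each worker sends one vector per iteration. The adversary may control all workers at once in some iterations, including the last ones.

\item \textbf{Heterogeneity returns (Theorem~\ref{thm:heter}).} If $C/K\le\beta\le1/\sqrt K$ and $n-f\ge1/\beta$, then an error of order $\beta\zeta^2\mu^{-1}e^{-C/(\beta^2K)}$ is unavoidable, for every $T$.
\end{enumerate}
Both lessons of~\cite{source} therefore survive, up to an exponentially small term, when $\beta^2K\ll1$. When $\beta^2K\gg1$, learning is impossible.

\subsection{Key elements of the proofs}

The slope of $\sqrt{Q-\min Q}$ lies between $\sqrt{\mu/2}$ and $\sqrt{L/2}$. One normalized step in a wrong direction can thus undo $\sqrt K$ correct steps. To show that no algorithm escapes this ratio, we build a PL function made of long gentle slopes separated by short cliffs. The cliffs and the neighborhood of the minimizers occupy an $\mathcal O(1/\sqrt K)$ fraction of the plane. By lying only there, the adversary shows the server a slope that descends forever.

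For the upper bound, the gradient error cannot be bounded in every iteration. We design a normalized descent whose \emph{last} iterate is controlled by the \emph{time average} of the truncated errors (Lemma~\ref{lem:descent}). It tracks the gradient norm with a threshold, as in adaptive clipping~\cite{andrew}, and slows down near the target accuracy so that a late attack cannot undo its progress. Its Lyapunov function couples the error to the threshold, in the spirit of drift analyses of step-size adaptation~\cite{akimoto}.

The second lower bound uses a chain of hidden directions~\cite{carmon} with geometrically decreasing scales~\cite{yue}, distributed among the workers as in~\cite{arjevani}. Each direction is initially known to only a $\beta$ fraction of the workers, and the adversary silences these groups one after another.

\subsection{Other related work}

The closest algorithm is that of Turan et al.~\cite{turan}, in whose model each worker switches between honest and Byzantine states according to a Markov chain. We borrow its three layers: a filter over time, an aggregation over workers, and a normalized step. Their guarantee for strongly convex losses requires the aggregation to fail with probability below $1/(1+K)$. Ours tolerates a fraction of order $1/\sqrt K$ of failures, at adversarial times and without convexity, and we prove this order optimal.

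Byzantine workers with changing identities are studied in~\cite{data,dorfman}, with an honest majority in every iteration. In~\cite{malinovsky}, a Byzantine majority may arise through random sampling. Other works bound the magnitude of the gradient errors, in each iteration~\cite{gaucher} or in total~\cite{wang}. A bounded number of arbitrary gradients is considered for online convex optimization in~\cite{erven} and for clipped SGD in~\cite{jiang}. For $n=m=1$, our problem is a search game with lies in the tradition of R\'enyi and Ulam~\cite{pelc}. To our knowledge, the breakdown point of this game for PL functions, and its interaction with heterogeneity, were not known.

\subsection{Paper organization}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:lower} and~\ref{sec:upper} locate the breakdown point, and Section~\ref{sec:roadmap} derives the upper bound from three lemmas. Section~\ref{sec:heter} treats heterogeneity, and Section~\ref{sec:end} concludes. The appendices contain the remaining proofs.

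\section{Problem Statement and Assumptions}\label{sec:model}

Each worker $i\in\cH$ holds differentiable functions $q_{i,1},\dots,q_{i,m}:\R^d\to\R$, the losses of its data points, with average $Q^{(i)}$. The function $Q$ attains its minimum $Q^*$, and the initial point $\theta_0=0$ satisfies $Q(\theta_0)-Q^*\le Q_0$, where $Q_0>0$. We keep the four assumptions of~\cite{source}, with $0<\mu\le L$. The inequalities hold for all $\theta$.

\begin{assumption}[Smoothness]\label{a:1}
$\nabla Q^{(i)}$ is $L$-Lipschitz for all $i\in\cH$.
\end{assumption}
\begin{assumption}[PL condition]
$\norm{\nabla Q(\theta)}^2\ge2\mu\,(Q(\theta)-Q^*)$.
\end{assumption}
\begin{assumption}[Local variance]
$\frac1m\sum_{j}\norm{\nabla q_{i,j}(\theta)-\nabla Q^{(i)}(\theta)}^2\le\sigma^2$ for all $i\in\cH$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a:4}
$\frac1{n-f}\sum_{i\in\cH}\norm{\nabla Q^{(i)}(\theta)-\nabla Q(\theta)}^2\le\zeta^2$.
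\end{assumption}

An \emph{instance} is a family of losses meeting these conditions. Smoothness implies the standard inequality
\begin{equation}\label{eq:self}
\norm{\nabla Q(\theta)}^2\le2L\,(Q(\theta)-Q^*).
\end{equation}

In each of $T$ iterations, the server broadcasts a point $\theta_t$, and every honest worker evaluates its $m$ gradients there. At the end, the server outputs $\hat\theta$.

\begin{definition}
An \emph{$(f,\beta)$-adversary}, for $\beta\in(0,1]$, controls the $f$ workers outside $\cH$. In addition, in iteration $t$ it replaces a fraction $\beta_{i,t}$ of the gradients of worker $i\in\cH$ by arbitrary vectors, subject to
\[
\sum_{t}\beta_{i,t}\le\beta T\qquad\text{for every }i\in\cH.
\]
It knows the instance and the execution so far.
\end{definition}

Our lower bounds allow the server to be randomized, to know all parameters and $\cH$, and to see every individual gradient after corruption. As in~\cite{source}, loss values are not reported.

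The partial poisoning model of~\cite{source} is a special case with $\beta=b/m$. To see this, complete the $m-b$ clean losses of worker $i$ with $b$ copies of their average. This preserves $Q^{(i)}$ and does not increase the variance. The adversary then replaces the gradients of these $b$ copies in every iteration. Hence the lower bound in~\eqref{eq:floor}, which is Theorem~3 of~\cite{source}, applies here too.

\section{Lower Bound with Partial Byzantine Failure}\label{sec:lower}

\begin{theorem}\label{thm:break}
There is a universal constant $C$ such that the following holds when $\beta\ge C/\sqrt K$. For every $T$ and every algorithm, there are an instance with $d=2$ and $\sigma=\zeta=0$, and an $(f,\beta)$-adversary, for which
\[
\E\big[Q(\hat\theta)-Q^*\big]\ge Q_0/8.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:break}. Consider a sawtooth in $x$ that loses height $1$ over a length of order $k$, and regains it on a cliff of constant width. Its smoothness is $\mathcal O(1)$ and its slope is of order $1/k$, which is compatible with $K\approx k^2$. We put the minimizers in a narrow ditch parallel to the $x$-axis. We remove the critical points of the cliffs by tilting each cliff towards the ditch. There are $k$ placements with pairwise disjoint cliffs and pairwise disjoint ditches, and away from these the gradient does not depend on the placement. A random placement can therefore be hidden with $\mathcal O(T/k)$ lies.
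\end{proof}

\section{Upper Bound with Partial Byzantine Failure}\label{sec:upper}

We assume $n\ge(2+\nu)f$ for a fixed $\nu\in(0,1]$, and put $\rho:=2/(4+\nu)\in[2/5,1/2)$. In this section and the next, constants may depend on $\nu$ only.

\subsection{Algorithm Description}

\textbf{Adaptive trimmed mean.} The amount of corruption in an iteration is unknown, so we choose the trimming level by Lepski's method~\cite{lepski} (see~\cite{jain} for a similar use). Given $y_1,\dots,y_N\in\R^d$ and $\varsigma\ge0$, define for integers $0\le j\le\rho N$
\[
z_j:=\TM^{(j)}(y_1,\dots,y_N),\qquad \epsilon_j:=\varsigma\sqrt{\frac{2j}{N-2j}}.
\]
Here $\TM^{(j)}$ averages each coordinate after removing its $j$ largest and $j$ smallest values. Let $\hat\jmath$ be the least $j$ such that $\norm{z_j-z_l}\le3\epsilon_l$ for all $j<l\le\rho N$. We set $\ATM_\varsigma(y_1,\dots,y_N):=z_{\hat\jmath}$.

In every iteration, honest worker $i$ sends the vector $G^{(i)}_t$ obtained by applying $\ATM_\sigma$ to its $m$ possibly corrupted gradients.

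\medskip\noindent
\textbf{Window filter.} Let $w:=\lfloor\beta T/\rho\rfloor$ and $C_0:=4\sqrt{2/(1-2\rho)}$, and define
\[
D_t:=\max_{t-2w\le\tau\le t}\norm{\theta_\tau-\theta_t},\qquad R_t:=C_0\sigma+LD_t.
\]
Among the last $2w+1$ messages of worker $i$, let $\widetilde G^{(i)}_t$ be the most recent one that is within distance $2R_t$ of at least $w+1$ of them, itself included. If there is none, let $\widetilde G^{(i)}_t:=0$.

\medskip\noindent
\textbf{Descent routine.} The routine $\textsc{Descend}(\Delta,\eta,h)$ makes $S$ steps from a given point, with parameters $\Delta>0$, $\eta\ge0$ and $h\in(0,1]$. Put
\[
\gamma:=\frac h{100K},\qquad \ell(r):=\frac{r^2}{r+\gamma S\eta},\qquad r_0:=\max\{\eta,\sqrt{\mu\Delta}\}.
\]
On receiving an estimate $g_t$ of $\nabla Q(\theta_t)$, it updates
\[
(\theta_{t+1},r_{t+1}):=
\begin{cases}
\Big(\theta_t-\dfrac{h\,\ell(r_t)}{2L}\dfrac{g_t}{\norm{g_t}},\ \ r_t+\gamma\ell(r_t)\Big)&\text{if }\norm{g_t}>r_t,\\[8pt]
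\big(\theta_t,\ \ r_t-\gamma\ell(r_t)\big)&\text{otherwise.}
\end{cases}
\]

The server runs the routine twice. Below, $C_1$ is a large enough constant and $c_1\le1$ is a small enough constant.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Let $S:=\lfloor T/3\rfloor$. If $S=0$, output $\theta_0$.
\begin{enumerate}
\item From $\theta_0$, run $\textsc{Descend}(Q_0,\eta_1,1)$ with $g_t:=\ATM_\zeta(G^{(1)}_t,\dots,G^{(n)}_t)$ and
\[
\eta_1:=C_1\big(\zeta\sqrt{f/n}+(\sigma+\zeta)\sqrt\beta\big).
\]
\item Let $Q_1:=512\eta_1^2/\mu+11Q_0e^{-S/(400K)}$. If $Q_1>Q_0$, go back to $\theta_0$. Broadcast the current point $2w$ times to fill the window.
\item From that point, run $\textsc{Descend}(\min\{Q_0,Q_1\},\eta_2,h)$ with $g_t:=\ATM_\zeta(\widetilde G^{(1)}_t,\dots,\widetilde G^{(n)}_t)$ and
\[
\eta_2:=C_1\big(\zeta\sqrt{f/n}+\sigma\sqrt\beta\big),\qquad
h:=\min\Big\{1,\frac{c_1K}{(\beta+\beta^2K)\,T}\Big\}.
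\]
Output the last iterate.
\end{enumerate}}}

\subsection{Formal Statement}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:1}--\ref{a:4} hold and $n\ge(2+\nu)f$. There are $c,C>0$, depending only on $\nu$, such that if $\beta\le c/\sqrt K$, then Algorithm~1 uses at most $T$ iterations and, against every $(f,\beta)$-adversary,
\[
Q(\hat\theta)-Q^*\le CQ_0\,e^{-cT/K}+\frac C\mu\left(\frac fn\,\zeta^2+\beta\sigma^2+\beta\zeta^2\,e^{-c/(\beta+\beta^2K)}\right).
\]
\end{theorem}

The last term is absorbed by~\eqref{eq:floor} if $\beta\le f/n$, or if $\beta+\beta^2K\le c/\log(2+\zeta/\sigma)$. In these cases, the freedom to choose the timing gains the adversary only a constant factor.

\begin{corollary}\label{cor:lies}
Consider a single gradient oracle for an $L$-smooth $\mu$-PL function, at most $B$ of whose answers are false. Error $\varepsilon<Q_0/8$ can be guaranteed with
\[
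\mathcal O\Big(K\log\frac{Q_0}{\varepsilon}+B\sqrt K\Big)
\]
queries. For $K$ above a universal constant, $\Omega(B\sqrt K)$ queries are necessary.
\end{corollary}

\begin{proof}
Take $n=m=1$, $f=0$, $\sigma=\zeta=0$ and $\beta=\min\{1,B/T\}$ in Theorems~\ref{thm:break} and~\ref{thm:upper}. For $B=0$, use gradient descent.
\end{proof}

The first term in Corollary~\ref{cor:lies} is needed by deterministic algorithms even without lies~\cite{yue}.

\section{Roadmap to Proving Theorem~\ref{thm:upper}}\label{sec:roadmap}

The three lemmas below are proved in Appendix~\ref{app:upper}. We write $e_t:=\norm{g_t-\nabla Q(\theta_t)}$.

\medskip\noindent
\textbf{Descent with errors that are small on average.} The main lemma places no restriction on any single $e_t$.

\begin{lemma}\label{lem:descent}
Run $\textsc{Descend}(\Delta,\eta,h)$ from a point with error at most $\Delta$, on arbitrary vectors $g_0,\dots,g_{S-1}$. Then $r_t>0$ and $r_t\ge\eta/3$ for all $t\le S$. If moreover
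\begin{equation}\label{eq:avg}
\frac1S\sum_{t<S}\min\Big\{\frac{e_t}{r_t},\sqrt K\Big\}\le\frac1{128},
\end{equation}
then $Q(\theta_S)-Q^*\le512\,\eta^2/\mu+11\,\Delta\,e^{-hS/(400K)}$.
\end{lemma}

\noindent
\textbf{Bounding the error of one iteration.} The adaptive trimmed mean tolerates arbitrary errors on some inputs together with perturbations of all the others.

\begin{lemma}\label{lem:atm}
Let $x_1,\dots,x_N$ have mean $\bar x$ and satisfy $\frac1N\sum_i\norm{x_i-\bar x}^2\le\varsigma^2$. For all $y_1,\dots,y_N$ and every set $\cB$ of $k\le\rho N$ indices,
\[
\norm{\ATM_\varsigma(y_1,\dots,y_N)-\bar x}\le C_0\,\varsigma\sqrt{\frac kN}+\frac3{(1-2\rho)N}\sum_{i\notin\cB}\norm{y_i-x_i}.
\]
\end{lemma}

Let $\beta_t:=\frac1n\sum_{i\in\cH}\beta_{i,t}$, so that $\sum_t\beta_t\le\beta T$.

\begin{lemma}\label{lem:err}
In step~1 of Algorithm~1, all but at most $C\beta T$ iterations satisfy
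\[
e_t\le C\big(\zeta\sqrt{f/n}+(\sigma+\zeta)\sqrt{\beta_t}\big).
\]
In step~3, every iteration satisfies
\[
e_t\le C\big(\zeta\sqrt{f/n}+\sigma\sqrt{\beta_t}+\beta_tLD_t\big).
\]
The constant $C$ does not depend on $C_1$ or $c_1$.
\end{lemma}

The window filter thus replaces $\zeta\sqrt{\beta_t}$ by a term that is small when the server moves slowly.

\begin{proof}[Final step: proof of Theorem~\ref{thm:upper}]
The claim is trivial for $T<3$, so assume $S\ge1$. Then $S\ge T/5$. For $\beta\le1/15$ we have $2w\le5\beta T\le T/3$, so at most $T$ iterations are used. In either run of \textsc{Descend}, Cauchy--Schwarz gives $\frac1S\sum_t\sqrt{\beta_t}\le\sqrt{5\beta}$.

In step~1, Lemma~\ref{lem:err} and $r_t\ge\eta_1/3$ bound the left side of~\eqref{eq:avg} by $C\beta\sqrt K+C/C_1$. This is at most $1/128$ when $C_1$ is large and $\beta\sqrt K$ is small. By Lemma~\ref{lem:descent}, step~1 ends with error at most $Q_1$. Hence step~3 starts with error at most $\min\{Q_0,Q_1\}$.

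In step~3, the choice of $h$ gives $\beta Th\le K$ and $\beta^2Th\le c_1$. The first inequality yields $2w\gamma\le1/20$. Since $r_{\tau+1}\ge(1-\gamma)r_\tau$, every earlier threshold in the window of iteration $t$ is at most $2r_t$. The window contains at most $2w$ moves, each of length at most $hr_t/L$. Therefore
\[
LD_t\le5\beta Th\,r_t .
\]
By Lemma~\ref{lem:err} and $r_t\ge\eta_2/3$, the left side of~\eqref{eq:avg} is at most $C/C_1+C\beta^2Th\le C/C_1+Cc_1$. This is at most $1/128$ for suitable $C_1$ and $c_1$. Lemma~\ref{lem:descent} now gives
\[
Q(\hat\theta)-Q^*\le512\,\eta_2^2/\mu+11\min\{Q_0,Q_1\}\,e^{-hS/(400K)}.
\]
If $h=1$, bound the minimum by $Q_0$. Otherwise $hS/K\ge c_1/(5(\beta+\beta^2K))$, and we bound the minimum by $Q_1$. The theorem follows in both cases.
\end{proof}

\section{Heterogeneity Below the Breakdown Point}\label{sec:heter}

Under partial poisoning with $f=0$ and $\sigma=0$, the error tends to zero however different the workers are. Partial Byzantine failure prevents this well before the breakdown point.

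\begin{theorem}\label{thm:heter}
There are universal constants $c,C>0$ with the following property. Suppose that $C/K\le\beta\le1/\sqrt K$, $n-f\ge1/\beta$ and $Q_0\ge\beta\zeta^2/\mu$. For every $T$ and every algorithm, there are an instance with $\sigma=0$ and $d=\mathcal O(\beta^{-1}\log(2T/\beta))$, and an $(f,\beta)$-adversary, for which
\[
\E\big[Q(\hat\theta)-Q^*\big]\ge c\,\beta\cdot\frac{\zeta^2}{\mu}\,e^{-C/(\beta^2K)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:heter}. The exponent arises as follows. The adversary can hold back a group of $\beta n$ workers for $\beta T$ iterations, so the server discovers only about $1/\beta$ links of the chain, whatever $T$ is. One group contributes curvature $\beta L$ to $Q$. The PL inequality then allows the error to fall by a constant factor only once every $\beta K$ links.

Combining Theorems~\ref{thm:upper} and~\ref{thm:heter} with~\eqref{eq:floor} determines the optimal error. For $\beta=b/m\in[C/K,c/\sqrt K]$, $n\ge(2+\nu)f$, $n-f\ge1/\beta$ and $Q_0$ large enough, it is, for all sufficiently large $T$,
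\[
\Theta\left(\frac fn\cdot\frac{\zeta^2}\mu+\beta\cdot\frac{\sigma^2}\mu\right)+\beta\cdot\frac{\zeta^2}\mu\;e^{-\Theta(1/(\beta^2K))}.
\]

\section{Concluding Remarks \& Open Problems}\label{sec:end}

Letting the adversary choose the timing of partial corruption lowers the breakdown point from $1/2$ to $\Theta(1/\sqrt K)$. The cause is that gradients of a PL function give the server no local way to check its progress. When such a check is available, the classical backtracking idea of~\cite{schulman,feige} applies, as we verify in Appendix~\ref{app:values}.

\begin{proposition}\label{prop:values}
In the setting of Corollary~\ref{cor:lies}, suppose that the oracle also reports $Q(\theta)-Q^*$, and that a false answer may alter both the value and the gradient. Then $T\ge2B$ queries suffice for error $9K^2Q_0(1-1/K)^{T-2B}$. If $Q$ is $\mu$-strongly convex, gradients alone give the same bound with $K^3$ in place of $K^2$.
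\end{proposition}

Several questions remain. We have not determined the constant in the breakdown point, nor the best exponent in the heterogeneity term for $\beta<C/K$. Our upper bound concerns full local gradients, like the treatment of partial poisoning in~\cite{source}, and we leave sampled gradients open. Finally, Algorithm~1 needs $\sigma$, $\zeta$, $\mu$ and $Q_0$ as inputs, which the algorithm of~\cite{source} for partial poisoning does not.

\appendix

\section{Proof of Theorem~\ref{thm:break}}\label{app:break}

In both lower bounds, the workers outside $\cH$ send zero and play no role. We use the step function $s$ that equals $0$ on $(-\infty,0]$, $\sin^2(\pi x/2)$ on $[0,1]$, and $1$ on $[1,\infty)$. Its derivative is Lipschitz and satisfies $s'^2=\pi^2s(1-s)$.

\medskip\noindent
\textbf{The functions.} Let $k:=\lceil8/\beta\rceil$ and $j\in\{0,\dots,k-1\}$. For $(x,y)\in\R^2$ put
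\[
\xi:=(x-3j)\bmod 3k,\qquad v:=y-(2j+1),\qquad \omega:=\sqrt{1+v^2},\qquad A(v):=\frac{\omega}{k+\omega}\in(0,1).
\]
Let $W(y):=(|y|/k-2)_+^2$, and define
\begin{align*}
P_j&:=3+W(y)-\frac{\xi}{3k}-(1-A(v))\,s(\xi)+2s(\xi-1)-A(v)\,s(\xi-2),\\
F_j&:=s(|v|)\,P_j .
\end{align*}
For $\xi\ge3$, the last three terms of $P_j$ sum to $1$. So $P_j$ is continuously differentiable where $\xi$ wraps around. Also $1\le P_j-W\le5$. Thus $\min F_j=0$ and $F_j(0,0)\le5$, and $F_j\ge1$ outside the \emph{ditch} $\{|v|<1\}$. Outside the ditch and the \emph{cliffs} $\{0<\xi<3\}$,
\begin{equation}\label{eq:fake}
\nabla F_j(x,y)=\Big(-\frac1{3k},\,W'(y)\Big),
\end{equation}
which does not depend on $j$.

\medskip\noindent
\textbf{Smoothness.} If $W(y)\ne0$, then $|v|>1$ and $v$ has the sign of $y$. Hence $F_j=W+s(|v|)(P_j-W)$. The two factors in the second term are bounded and have bounded Lipschitz gradients, uniformly in $k$. So $\nabla F_j$ is $L_0$-Lipschitz for a universal $L_0$.

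\medskip\noindent
\textbf{PL inequality.} We have
\[
\partial_xP_j\le-\frac1{3k}\ \text{ for }\xi\notin(1,2),\qquad
\partial_yP_j=W'(y)+A'(v)\big(s(\xi)-s(\xi-2)\big).
\]
Both terms of $\partial_yP_j$, as well as $\partial_y\,s(|v|)$, are zero or have the sign of $v$. There is no cancellation, so
\[
\norm{\nabla F_j}^2\ge s'(|v|)^2P_j^2+s(|v|)^2\norm{\nabla P_j}^2 .
\]
If $|v|\le1/2$, then $s'(|v|)^2\ge4s(|v|)$, and so $\norm{\nabla F_j}^2\ge4F_j$. If $|v|\ge1/2$, then $\norm{\nabla F_j}^2\ge\frac14\norm{\nabla P_j}^2$ and $F_j\le P_j$, and we distinguish two cases.
\begin{itemize}
\item If $|y|\ge3k$, then $W\ge1$ and $P_j\le6W$, while $\norm{\nabla P_j}^2\ge W'^2=4W/k^2$.
\item If $|y|\le3k$, then $P_j\le6$ and $\omega\le6k$. For $\xi\notin(1,2)$ we have $|\partial_xP_j|\ge1/(3k)$. For $\xi\in(1,2)$ we have
\[
|\partial_yP_j|\ge|A'(v)|=\frac{k}{(k+\omega)^2}\cdot\frac{|v|}\omega\ge\frac1{49\sqrt5\,k}.
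\]
\end{itemize}
Hence $\norm{\nabla F_j}^2\ge2c_0F_j/k^2$ everywhere, for a universal $c_0>0$.

Give every data point the loss $\frac{Q_0}5F_j(\lambda\theta)$, where $\lambda^2:=5L/(L_0Q_0)$. This loss is $L$-smooth, has initial error at most $Q_0$, and has PL constant $c_0L/(L_0k^2)$. As $k\le9/\beta$, that constant is at least $\mu$ once $\beta\ge9\sqrt{L_0/(c_0K)}$. From now on we work in the coordinates $(x,y)=\lambda\theta$.

\medskip\noindent
\textbf{The adversary.} When the query lies in a cliff or in the ditch, the adversary replaces all gradients of all honest workers by the rescaled vector~\eqref{eq:fake}. It does so until its budget is exhausted.

Draw $j$ uniformly. Consider the reference execution in which every answer is given by~\eqref{eq:fake}. It is independent of $j$. Any point lies in the cliffs of at most one $j$, and in the ditch of at most one $j$. So the expected number of reference queries in the cliffs or the ditch is at most $2T/k\le\beta T/4$. By Markov's inequality, this number exceeds $\beta T$ with probability at most $1/4$. The reference output lies in the ditch with probability at most $1/k\le1/8$.

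With probability at least $5/8$, neither event occurs. The true execution then coincides with the reference execution, and its error is at least $Q_0/5$. The expected error is thus at least $Q_0/8$ on average over $j$, and hence for some $j$. \qed

\section{Deferred Proofs for Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:descent}}

Let $M:=\gamma S\eta$. The function $\ell(r)=r^2/(r+M)$ is increasing, and satisfies $\ell(r)\le r$ and $\ell(\lambda r)\le\lambda^2\ell(r)$ for $\lambda\ge1$. As $\gamma\le0.01$, we have $r_{t+1}/r_t\in[0.99,1.01]$, so $r_t>0$. If $\eta>0$, one step increases $1/r_t$ by at most $\gamma\ell(r_t)/(0.99r_t^2)\le\gamma/(0.99M)$. Hence $1/r_t\le1/\eta+1/(0.99\eta)\le3/\eta$.

Let $\varphi(x):=\log x-M/x$. It is increasing and concave, with $\varphi'=1/\ell$. Our Lyapunov function is
\[
V_t:=2\varphi(U_t)-\varphi(r_t),\qquad\text{where }\ U_t:=\sqrt{r_t^2+\frac\mu8\big(Q(\theta_t)-Q^*\big)}\ \ge r_t .
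\]
With $\delta_t:=\min\{e_t/r_t,\sqrt K\}$, we claim that
\begin{equation}\label{eq:lyap}
V_{t+1}-V_t\le\gamma\,(32\delta_t-1/2).
\end{equation}
We drop the index $t$ and mark the next values with $+$. By concavity of $\varphi$ and of the square root,
\begin{equation}\label{eq:conc}
2\varphi(U_+)-2\varphi(U)\le\frac{U_+^2-U^2}{U\,\ell(U)}.
\end{equation}

\noindent
\textbf{Case 1: $\norm g>r$.} By~\eqref{eq:self}, $\norm{\nabla Q(\theta)}\le4\sqrt K\,U$. Therefore
\[
-\Big\langle\nabla Q(\theta),\frac g{\norm g}\Big\rangle\le\min\{e-r,\ 4\sqrt K\,U\}\le\min\{e,\ 5\sqrt K\,U\}-r\le5\delta U-r .
\]
The step has length $h\ell(r)/(2L)=50\gamma\ell(r)/\mu$, which is at most $r/(2L)$. Smoothness gives
\[
Q(\theta_+)-Q(\theta)\le\frac{50\gamma\ell(r)}\mu\Big(5\delta U-\frac{3r}4\Big).
\]
Since $r_+^2-r^2\le3\gamma r\ell(r)$, we obtain
\[
U_+^2-U^2\le\gamma\ell(r)\Big(3r+\frac{125}4\,\delta U-\frac{75}{16}\,r\Big)\le32\gamma\,\delta\,U\ell(U).
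\]
By~\eqref{eq:conc}, $2\varphi(U)$ increases by at most $32\gamma\delta$. Also $\varphi(r_+)-\varphi(r)\ge\gamma\ell(r)/\ell(r_+)\ge\gamma/1.01^2$. This proves~\eqref{eq:lyap}.

\medskip\noindent
\textbf{Case 2: $\norm g\le r$.} Here
\[
\varphi(r)-\varphi(r_+)\le\frac{\gamma\ell(r)}{\ell(r_+)}\le1.03\gamma,\qquad U_+^2-U^2\le-1.99\,\gamma r\ell(r).
\]
If $e>r/4$, then $\delta>1/4$, and~\eqref{eq:lyap} follows from $U_+\le U$. If $e\le r/4$, then $\norm{\nabla Q(\theta)}\le5r/4$, and the PL inequality gives $U^2\le(1+\frac{25}{256})r^2\le1.1r^2$. The right side of~\eqref{eq:conc} is then at most $-1.99\gamma/1.1^{3/2}\le-1.7\gamma$. So $V_+-V\le-\gamma/2$, and~\eqref{eq:lyap} holds again.

\medskip\noindent
\textbf{Conclusion.} We have $U_0^2\le\frac98r_0^2$, so $V_0=\log(U_0^2/r_0)+M(1/r_0-2/U_0)\le\log(9r_0/8)$. Summing~\eqref{eq:lyap} and using~\eqref{eq:avg} gives
\[
\log U_S-\frac M{U_S}=\varphi(U_S)\le V_S\le\log\frac{9r_0}8-\frac{\gamma S}4 .
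\]
If $U_S>8\eta$, then $M/U_S\le\gamma S/8$. Hence $U_S\le\max\{8\eta,\ \frac98r_0e^{-\gamma S/8}\}$ in all cases. The lemma follows from $Q(\theta_S)-Q^*\le8U_S^2/\mu$ and $r_0^2=\max\{\eta^2,\mu\Delta\}$. \qed

\subsection{Proof of Lemma~\ref{lem:atm}}

Put $E:=\frac1{(1-2\rho)N}\sum_{i\notin\cB}\norm{y_i-x_i}$. We first show that
\begin{equation}\label{eq:tm}
\norm{z_j-\bar x}\le\epsilon_j+E\qquad\text{for }k\le j\le\rho N.
\end{equation}
Let $y_i':=y_i$ for $i\in\cB$, and $y_i':=x_i$ otherwise. Sorting does not increase $\ell_1$ distances. So, in each coordinate, $\TM^{(j)}(y)$ and $\TM^{(j)}(y')$ differ by at most $\frac1{N-2j}\sum_i|y_i-y_i'|$. By the triangle inequality in $\R^d$, their distance is at most $E$.

The families $y'$ and $x$ differ in at most $j$ entries. So, in each coordinate, $\TM^{(j)}(y')$ lies between the mean of the $N-2j$ smallest and the mean of the $N-2j$ largest values of $x$. By Cauchy--Schwarz, the mean of any $N-2j$ out of $N$ numbers is within $\sqrt{2j/(N-2j)}$ standard deviations of the mean of all $N$. Summing the squares over the coordinates gives $\|\TM^{(j)}(y')-\bar x\|\le\epsilon_j$. This proves~\eqref{eq:tm}.

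If $\hat\jmath\le k$, then $\norm{z_{\hat\jmath}-z_k}\le3\epsilon_k$, and the error is at most $4\epsilon_k+E$. If $\hat\jmath>k$, then the index $\hat\jmath-1\ge k$ was rejected. So, for some $l\ge\hat\jmath$,
\[
3\epsilon_l<\norm{z_{\hat\jmath-1}-z_l}\le2\epsilon_l+2E .
\]
Thus $\epsilon_{\hat\jmath}\le\epsilon_l<2E$, and by~\eqref{eq:tm} the error is at most $3E$. Finally, $4\epsilon_k\le C_0\varsigma\sqrt{k/N}$. \qed

\subsection{Proof of Lemma~\ref{lem:err}}

Call $i\in\cH$ \emph{overrun} in iteration $t$ if $\beta_{i,t}>\rho$. If $i$ is not overrun, Lemma~\ref{lem:atm} gives
\begin{equation}\label{eq:local}
\big\|G^{(i)}_t-\nabla Q^{(i)}(\theta_t)\big\|\le C_0\sigma\sqrt{\beta_{i,t}} .
\end{equation}
At the server, we apply Lemma~\ref{lem:atm} with $x_i:=\nabla Q^{(i)}(\theta_t)$ for $i\in\cH$ and $x_i:=\nabla Q(\theta_t)$ otherwise. These vectors have mean $\nabla Q(\theta_t)$ and variance at most $\zeta^2$. Note also that $\frac1n\sum_{i\in\cH}\sqrt{\beta_{i,t}}\le\sqrt{\beta_t}$.

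\medskip\noindent
\textbf{Step 1.} Let $\cB$ consist of the faulty and the overrun workers, so that $|\cB|\le f+n\beta_t/\rho$. If $|\cB|\le\rho n$, then Lemma~\ref{lem:atm} and~\eqref{eq:local} give the stated bound. Otherwise $\beta_t\ge\rho\,(\rho-\frac1{2+\nu})$, which is a positive constant. This happens in at most $C\beta T$ iterations.

\medskip\noindent
\textbf{Step 3.} An honest worker $i$ is overrun at most $w$ times in the whole execution. So its window contains at least $w+1$ messages sent when it was not overrun. By~\eqref{eq:local} and smoothness, each of them is within $R_t$ of $\nabla Q^{(i)}(\theta_t)$. They all pass the test of the window filter. Moreover, any message that passes is within $2R_t$ of one of them.

Hence $\widetilde G^{(i)}_t=G^{(i)}_t$ if $i$ is not overrun in iteration $t$, and otherwise $\widetilde G^{(i)}_t$ is within $3R_t$ of $\nabla Q^{(i)}(\theta_t)$. In the second case $\beta_{i,t}>2/5$. In both cases,
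\[
\big\|\widetilde G^{(i)}_t-\nabla Q^{(i)}(\theta_t)\big\|\le C\big(\sigma\sqrt{\beta_{i,t}}+\beta_{i,t}LD_t\big).
\]
We conclude by applying Lemma~\ref{lem:atm} with $\cB$ the set of the $f$ faulty workers. \qed

\section{Proof of Theorem~\ref{thm:heter}}\label{app:heter}

We may assume $f=0$ and $\zeta>0$. Let $p:=\lceil1/\beta\rceil\le n$, and form $p$ disjoint groups of $\lfloor n/p\rfloor$ workers. Each group is a fraction $\alpha\in[\beta/4,1/p]$ of the workers. Let $\kappa:=\lfloor c_2\beta K\rfloor$, where $c_2\le1$ is a small constant fixed below. If the constant $C$ in the theorem is large enough, then $1\le\kappa\le p$ and $\kappa\ge c_2\beta K/2$. Put $J:=p+\kappa+1$.

\medskip\noindent
\textbf{The functions.} Write $\theta=(v_1,\dots,v_J)$ with blocks $v_j\in\R^{d_0}$, where $d_0:=\lceil128\log(2J(T+1))\rceil$. Let $u_1,\dots,u_J$ be independent uniform unit vectors in $\R^{d_0}$. For a scale $\ell_0>0$ fixed below, put $\ell_j^2:=\ell_0^2e^{-j/\kappa}$, $a_0:=1$, and
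\[
a_j:=\frac{\langle u_j,v_j\rangle}{\sqrt{\ell_j^2+\norm{v_j}^2}}\in(-1,1),\qquad
\Psi(a):=s(8a-2),\qquad\Phi(a):=1-\frac49\Big(\frac12-a\Big)_+^2 .
\]
Both $\Psi$ and $\Phi$ are nondecreasing maps from $[-1,1]$ to $[0,1]$. Define
\begin{align*}
P&:=\sum_{j=1}^J\Big[\ell_j^2\big(1-\Psi(a_{j-1})\Phi(a_j)\big)+\big(\norm{v_j}-\ell_j\big)_+^2\Big],\\
H_j&:=\ell_j^2\,\Psi(a_{j-1})\,\Phi(a_j)\,\big(1-s(X_j)\big),\qquad X_j:=\sum_{l=j}^{j+\kappa}(8a_l-1)_+^2\qquad(1\le j\le p).
\end{align*}
We have $P\ge0$, with equality when $v_j=\ell_ju_j$ for all $j$. Also $P(0)\le\sum_j\ell_j^2\le\kappa\ell_0^2$.

\begin{lemma}\label{lem:chain}
With universal constants:
(i) $\nabla P$ and all $\nabla H_j$ are $C$-Lipschitz;
(ii) $\sum_{j\le p}\norm{\nabla H_j}^2\le C\ell_0^2$;
(iii) $\norm{\nabla P}^2\ge cP/\kappa$.
\end{lemma}

\begin{proof}
(i) The gradient and the Hessian of $a_j$ have norms $\mathcal O(1/\ell_j)$ and $\mathcal O(1/\ell_j^2)$, and the squared distance to a ball is $2$-smooth. So each term of $P$ is $C$-smooth. Terms whose indices have the same parity involve disjoint blocks, so $P$ is $C$-smooth.

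For $j\le l\le j+\kappa$ we have $\ell_l^2\ge\ell_j^2/e$. Since $X_j$ is a sum over separate blocks, $\nabla X_j$ is $(C/\ell_j^2)$-Lipschitz and $\norm{\nabla X_j}^2\le CX_j/\ell_j^2$. As $s$ is constant on $[1,\infty)$, the gradient of $s(X_j)$ has norm at most $C/\ell_j$ and is $(C/\ell_j^2)$-Lipschitz. Hence $H_j$ is $C$-smooth and $\norm{\nabla H_j}\le C\ell_j$.

(ii) If $\nabla H_j\neq0$, then $a_{j-1}>1/4$ and $a_j,\dots,a_{j+\kappa}<1/4$. At a given point, two such indices $j$ differ by more than $\kappa$. So the corresponding $\ell_j^2$ sum to at most $2\ell_0^2$.

(iii) We have
\begin{equation}\label{eq:gradP}
\nabla_{v_j}P=-\lambda_j\nabla a_j+2\big(\norm{v_j}-\ell_j\big)_+\frac{v_j}{\norm{v_j}},
\end{equation}
where $\lambda_j:=\ell_j^2\Psi(a_{j-1})\Phi'(a_j)+\ell_{j+1}^2\Psi'(a_j)\Phi(a_{j+1})$, with the second summand absent for $j=J$. Note that $0\le\lambda_j\le C\ell_j^2$, and that $\lambda_j=0$ if $a_j\ge1/2$.

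Let $x:=\norm{v_j}/\ell_j$, and let $\vartheta$ be the angle between $u_j$ and $v_j$. The vector $\ell_j\nabla a_j$ has radial component $(1+x^2)^{-3/2}\cos\vartheta$, and a tangential component of norm $(1+x^2)^{-1/2}\sin\vartheta$. If both terms of~\eqref{eq:gradP} are nonzero, then $x>1$ and $a_j<1/2$, so $\cos\vartheta<1/\sqrt2$. The angle between $\nabla a_j$ and $v_j$ is then at least $\pi/4$. Consequently $\|\nabla_{v_j}P\|^2$ is always at least a quarter of the sum of the squared norms of the two terms. For $x\le2$ we have $\norm{\nabla a_j}\ge c/\ell_j$. For $x\ge2$ we have $\norm{v_j}-\ell_j\ge\ell_j\ge c\lambda_j/\ell_j$. Thus
\[
\big\|\nabla_{v_j}P\big\|^2\ge c\Big(\lambda_j^2/\ell_j^2+\big(\norm{v_j}-\ell_j\big)_+^2\Big).
\]

Let $j^*$ be the first index with $a_j<3/8$, or $J$ if there is none. For $j\le j^*$ we have $\Psi(a_{j-1})=1$. Since $\Phi'^2=\frac{16}9(1-\Phi)$, it follows that
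\[
\norm{\nabla P}^2\ge c\sum_{j\le j^*}\ell_j^2\big(1-\Phi(a_j)\big)+c\sum_{j\le J}\big(\norm{v_j}-\ell_j\big)_+^2 .
\]
If $j^*=J$, the right side is $cP$. Otherwise, the terms of $P$ that it omits sum to at most $\sum_{j>j^*}\ell_j^2\le\kappa\ell_{j^*}^2$, while $1-\Phi(a_{j^*})\ge1/144$. This proves (iii).
\end{proof}

\noindent
\textbf{The instance.} Let $F:=\alpha(P+\sum_{j\le p}H_j)$. All data points of a worker in group $j$ have loss $\Lambda(F-H_j)$, and those of a worker in no group have loss $\Lambda F$. Then $\sigma=0$ and $Q=\Lambda\alpha P$. We fix the parameters in the following order.
\begin{itemize}
\item By (i) and $\alpha p\le1$, taking $\Lambda:=L/C_2$ for a large constant $C_2$ makes every local loss $L$-smooth.
\item By (iii), $Q$ has PL constant $c\Lambda\alpha/\kappa$. This is at least $\mu$ when $c_2$ is small.
\item By (ii), the heterogeneity is at most $\Lambda^2\alpha\sum_j\norm{\nabla H_j}^2\le C\Lambda^2\alpha\ell_0^2$. Take $\ell_0^2:=c_3\zeta^2/(\Lambda^2\alpha)$. For a small constant $c_3$, the heterogeneity is at most $\zeta^2$, and
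\begin{equation}\label{eq:scale}
c\,\beta\zeta^2/\mu\le\Lambda\alpha\kappa\ell_0^2\le\beta\zeta^2/\mu .
\end{equation}
In particular, the initial error is at most $Q_0$.
\end{itemize}

\noindent
\textbf{The adversary.} Divide time into stages of $\lfloor\beta T\rfloor+1$ iterations. The $T$ iterations fit into $p$ stages. In the first $\lfloor\beta T\rfloor$ iterations of stage $j$, the adversary replaces the gradients of group $j$ by $\Lambda\nabla F(\theta_t)$. This respects its budget.

Consider the open set $O_j:=\{\theta:a_l<1/8\text{ for all }l\ge j\}$, for $j\le p$. On this set, $\Psi(a_{l-1})=0$ for $l>j$, and the blocks $l\ge j$ contribute to none of $X_1,\dots,X_p$. In particular, $H_j$ cancels the term $-\ell_j^2\Psi(a_{j-1})\Phi(a_j)$ of $P$. So, on $O_j$, the functions $F$ and $H_l$ for $l\neq j$ are unchanged when $u_j,\dots,u_J$ are replaced by zero. The function $H_j$ is unchanged when $u_{j+1},\dots,u_J$ are replaced by zero.

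Define a reference execution as follows. In the corrupted iterations of stage $j$, compute the answers with $u_j,\dots,u_J$ set to zero. In the remaining iteration of that stage, compute them with $u_{j+1},\dots,u_J$ set to zero. The reference queries of stage $j$ are independent of $u_j,\dots,u_J$, and the reference output is independent of $u_{p+1},\dots,u_J$.

For a point independent of $u_l$, the standard bound on spherical caps gives $\Pr[a_l\ge1/8]\le e^{-d_0/128}$. By a union bound, with probability at least $1/2$, every reference query of every stage $j$ lies in $O_j$, and the reference output has $a_l<1/8$ for all $l>p$. On this event, the true and reference executions coincide, by induction on the iterations. Moreover,
\[
P(\hat\theta)\ge\sum_{j=p+2}^{J}\ell_j^2\ge\kappa\ell_0^2\,e^{-2-p/\kappa}.
\]
Since $p/\kappa\le C/(\beta^2K)$, inequality~\eqref{eq:scale} gives the claimed bound on average over $u_1,\dots,u_J$, and hence for some choice of them. \qed

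\section{Proof of Proposition~\ref{prop:values}}\label{app:values}

Let $\chi:=1-1/K$. The algorithm keeps a stack of answers, initially empty. Its current point is $\theta_0$ minus $1/L$ times the sum of the stored gradients. With $j$ answers stored, it queries the current point and receives a value $v$ and a gradient $g$. It pushes this answer if $v\le\chi^jQ_0$ and $\norm g^2\le2Lv$. Otherwise it discards the answer, together with the top of the stack if there is one. After $T$ queries it outputs the current point.

A true gradient step of size $1/L$ multiplies the error by at most $\chi$. Together with~\eqref{eq:self}, this shows that a true answer is accepted whenever the stack is empty or its top is true. So every rejection discards at least one false answer and at most one true answer. At the end, the stack holds at least $T-2B$ true answers.

Let $j\ge T-2B$ be the position of the highest true answer, with $j=0$ if there is none. The point determined by the first $j$ answers has error at most $\chi^jQ_0$. The later answers move it by at most
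\[
\sum_{l\ge j}\sqrt{2\chi^lQ_0/L}\le2K\sqrt{2\chi^jQ_0/L}.
\]
By~\eqref{eq:self}, $\sqrt{Q-Q^*}$ is $\sqrt{L/2}$-Lipschitz. The final error is therefore at most $(1+2K)^2\chi^jQ_0\le9K^2\chi^{T-2B}Q_0$.

If $Q$ is $\mu$-strongly convex, use $v:=\norm g^2/(2\mu)$ and replace $Q_0$ by $KQ_0$. For a true answer, $v$ bounds the error, and it is at most $KQ_0$ at $\theta_0$. By co-coercivity and strong monotonicity of $\nabla Q$, a true gradient step multiplies $v$ by at most $\chi$. The same argument applies. \qed

\end{document}
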